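\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eqr}[1]{Eq.~\eqref{eq:#1}}

\title{Near-Minimax Algorithms for Unconstrained Linear\\
Optimization with Arbitrary Benchmarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online linear optimization with gradients in $[-1,1]^n$ and an
arbitrary comparator set or penalty. We prove that if any algorithm
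guarantees regret $\Psi(u)$ against every comparator $u$, then $n$
one-dimensional algorithms that never communicate can guarantee
$\BO(\sqrt{\log\log n})\,\Psi(u)$. Up to this factor, the value of the game
is that of a static optimal transport problem with binomial marginals. The
order of the factor is best possible.

For online combinatorial optimization, this gives a formula for the minimax
regret of every decision set in $\{0,1\}^n$ at every horizon, accurate to a
factor $\BO(\sqrt{\log\log n})$. A polynomial-time algorithm with a linear
optimization oracle attains the formula. We then prove that any algorithm
making at most $2^{n^c}$ oracle calls loses a factor
$\Omega(\sqrt{\log\log n})$ on some decision set, which determines the price
of oracle efficiency. Finally, we characterize the minimax regret of every
set of matrices against spectral-norm adversaries, to within the same factor.
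\end{abstract}

\section{Introduction}

The one-dimensional unconstrained linear game can be solved exactly for every
concave benchmark: its value is an expectation over a simple random walk
\citep{cover66,mcmahan13}. McMahan carried this solution to $n$ dimensions
for benchmarks that are sums over coordinates. That covers comparators in a
box, but it excludes experts, paths, matchings, and all other problems in
which the coordinates interact. We show that the one-dimensional solution
nevertheless comes close to solving all of these games, and we determine how
close.

In each of $T$ rounds the player picks $x_t\in\R^n$, the adversary answers
with $g_t\in\G$, and the player pays $g_t\cdot x_t$. Unless stated otherwise,
$\G=[-1,1]^n$. Write $g_{1:t}=\sum_{s\le t}g_s$ and $G=g_{1:T}$. The player is
compared with a concave benchmark loss $L(G)$. We work with the convex
function $f=-L$, assumed finite on $T\G$, so that
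\begin{equation}\label{eq:regret}
 \text{Regret}=\sum_{t=1}^T g_t\cdot x_t+f(G).
\end{equation}
Standard regret against a compact set $\X$ corresponds to
$f_\X(G)=\max_{u\in\X}(-G\cdot u)$. A penalty $\Psi$ on comparators
corresponds to $f(G)=\sup_u\,(-G\cdot u-\Psi(u))$.

\paragraph{Outline and Summary of Results}
Section~\ref{sec:coord} computes the best regret $S^T(f)$ available to a
player who treats the coordinates separately. Section~\ref{sec:gen} proves the
main theorem: for every $f$, $n$ and $T$, the minimax value $V^T(f)$ satisfies
\[
 S^T\big(f(\cdot/\kappa)\big)\le V^T(f)\le S^T(f),
 \qquad \kappa=\BO\big(\sqrt{\log\log n}\big).
\]
The lower bound comes from an adversary who runs a knockout tournament among
possible outcomes of the game.

Section~\ref{sec:algs} contains three further results. In
Section~\ref{sec:comb} we show that for every $\X\subseteq\{0,1\}^n$,
\[
 S^T(f_\X)=\max_{p\in\conv\X}\ \sum_{i=1}^n I_T(p_i),
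\]
where $I_T$ is a binomial analogue of the Gaussian isoperimetric function, and
we attain this regret in polynomial time. In Section~\ref{sec:oracle} we prove
that no oracle-efficient algorithm improves on the ratio $\sqrt{\log\log n}$.
This also shows that $\kappa$ has the right order. In Section~\ref{sec:matrix}
we treat matrices, where preconditioned Schatten norms take the place of
coordinates. Figure~\ref{fig:results} collects these results. The horizon is
known throughout, and we have not optimized absolute constants.

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|llll|}
\hline
benchmark & adversary & regret achieved & loss relative to minimax\\
\hline
any convex $f$ & $\norm{g}_\infty\le1$ & $\max_Z\E f(Z)$
  & $\Theta(\sqrt{\log\log n})$\\
any $\X\subseteq\{0,1\}^n$ & $\norm{g}_\infty\le1$ & $\max_p\sum_iI_T(p_i)$
  & $\Theta(\sqrt{\log\log n})$, oracle-optimal\\
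any set of matrices & $\norm{g}_{\rm op}\le1$ & $3\beta(\X)\sqrt T$
  & $\BO(\sqrt{\log\log n})$\\
\hline
\end{tabular}
\caption{The games treated here. The vector $Z$ ranges over couplings of $n$
random walk endpoints, and $\beta$ is defined in \eqr{beta}. The last column
is a worst case over benchmarks. In the first row it is a factor on the
comparator-dependent regret bound (Corollary~\ref{cor:psi}). The last row
requires $T$ at least of order $\log n$.}
\label{fig:results}
\end{figure}

\paragraph{The Minimax Value of the Game}
Define
\[
 V^T(f)=\inf_{x_1}\sup_{g_1\in\G}\cdots\inf_{x_T}\sup_{g_T\in\G}
 \Big(\sum_{t=1}^Tg_t\cdot x_t+f(G)\Big),
\]
and abbreviate $V^T(\X)=V^T(f_\X)$. We use three elementary facts. Adding or
scaling strategies shows that $V^T$ is subadditive and positively homogeneous
in $f$. Translating the plays shows that adding a linear function to $f$ does
not change $V^T$. Lastly, every player has expected loss zero against a
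martingale difference sequence, so
\begin{equation}\label{eq:mart}
 V^T(f)\ge\E f(g_{1:T})
 \quad\text{for all martingale differences $g_1,\dots,g_T$ in $\G$.}
\end{equation}
We write $B_\tau$ for a sum of $\tau$ independent uniform signs. It satisfies
Hoeffding's bound $\Pr(|B_\tau|\ge s)\le2e^{-s^2/2\tau}$ and Khintchine's
bound $\E|B_\tau|\ge\sqrt{\tau/2}$ \citep{szarek76}.

\paragraph{Related Work}
Beyond the separable case, \citet{mcmahan14} analyze radial benchmarks in
Hilbert space, and \citet{zhang26} give additively sharp algorithms with
constant time per round for Lipschitz benchmarks in one dimension. For general
benchmarks the value is a supremum over martingales
\citep{abernethy09,foster15}, and for symmetric comparator sets some
regularizer is nearly optimal \citep{srebro11}. These descriptions leave open
what the value and the regularizer are. \citet{gatmiry24} call the choice of
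regularizer a major open problem, and compute one that is optimal up to
constants, as $T\to\infty$, in time exponential in the dimension. For the
hypercube adversary and an arbitrary set of $L_1$ diameter $d$, the best
explicit estimates we know are the classical $\Omega(d\sqrt T)$ and
$\BO(d\sqrt{T\log n})$.

Per-coordinate gradient methods \citep{streeter10,duchi11} are known to be
optimal under geometric conditions on the comparator set, such as quadratic
convexity \citep{levy19}. We need no such condition, because our
one-dimensional strategies may be nonlinear. For combinatorial sets,
\citet{koolen10} prove Component Hedge optimal on several families, and
\citet{audibert14} give the worst case over sets with a fixed number of ones.
Under a different normalization of the losses, \citet{fan25} show that Hedge
is within $\sqrt{\log n}$ of optimal on every set. For matrices,
\citet{aaronson18} study the set of all quantum states, and \citet{gong25}
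adapt to the entropy of the comparator.

Several of our ingredients have earlier sources. The static problem of
maximizing an expected combinatorial optimum under given marginals was solved
by \citet{meilijson79}; see also \citet{natarajan09}. Our contribution is its
comparison with the sequential game. Lower bounds that reveal one bit per
phase appear in \citet{bendavid09}. Our oracle lower bound draws on the
hidden successive leaders of \citet{hazan16} and the branching experts of
\citet{gofer13}. An iterated logarithm also arises in the different problem of
the cotype of operators on $\ell_\infty^n$ \citep{mst91}.

\section{Per-Coordinate Strategies}\label{sec:coord}

Call an algorithm \emph{per-coordinate} if $x_{t,i}$ depends only on
$g_{1,i},\dots,g_{t-1,i}$. Such an algorithm may be tuned to $f$ and $T$
before the game starts, but its coordinates exchange no information
afterwards.

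The basic component is the strategy of Cover and McMahan. For a convex
$\phi:[-T,T]\to\R$, put $\phi_t(z)=\E\phi(z+B_{T-t})$ and play
\begin{equation}\label{eq:oned}
 x_{t+1}=\tfrac12\big(\phi_{t+1}(g_{1:t}-1)-\phi_{t+1}(g_{1:t}+1)\big).
\end{equation}
The function $g\mapsto gx_{t+1}+\phi_{t+1}(g_{1:t}+g)$ is convex and equals
$\phi_t(g_{1:t})$ at $g=\pm1$. Telescoping gives
$\sum_tg_tx_t+\phi(G)\le\E\phi(B_T)$.

\paragraph{A Coupling Interpretation}
A per-coordinate player cannot profit from dependence between coordinates. An
adversary facing such a player only needs each coordinate to be a random walk
when viewed alone. Call a random vector $Z\in\R^n$ a \emph{coupling} if every
$Z_i$ is distributed as $B_T$, and define
\[
 S^T(f)=\max_{\text{couplings }Z}\E f(Z),\qquad S^T(\X)=S^T(f_\X).
\]

\begin{theorem}\label{thm:coord}
The smallest worst-case regret of a per-coordinate algorithm is exactly
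$S^T(f)$. Moreover,
\begin{equation}\label{eq:dual}
 S^T(f)=\min\Big\{\sum_i\E\phi^i(B_T)\ :\ \phi^i\text{ convex},\ \
 \sum_i\phi^i(z_i)\ge f(z)\text{ on }[-T,T]^n\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Given a coupling $Z$, fill coordinate $i$ with a uniformly random sequence of
$T$ signs whose sum is $Z_i$. Viewed alone, each coordinate consists of
independent uniform signs. A per-coordinate algorithm therefore has expected
loss zero and expected regret $\E f(Z)$.

The program defining $S^T(f)$ is a finite linear program. Its dual is
\eqr{dual}, except that the $\phi^i$ are arbitrary functions on
$\Lambda=\{-T,-T+2,\dots,T\}$ and the constraint is imposed on $\Lambda^n$.
Take an optimal dual solution. For $i=1,\dots,n$ in turn, replace $\phi^i$ by
\[
 z_i\mapsto\sup\Big\{f(z)-\sum_{j\ne i}\phi^j(z_j)\ :\
 z_j\in[-T,T]\text{ for }j<i,\ \ z_j\in\Lambda\text{ for }j>i\Big\}.
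\]
The new function is finite and convex on $[-T,T]$, is no larger on $\Lambda$,
and extends the constraint to all $z_i\in[-T,T]$. This proves \eqr{dual}.
Running \eqr{oned} with $\phi^i$ in coordinate $i$ gives regret at most
$S^T(f)$.
\end{proof}

When $f$ is separable all couplings are equally good, and $V^T(f)=S^T(f)$ by
\eqr{mart}. In general, the sequence built in the proof may let one coordinate
reveal the future of another. A player who watches all coordinates would
exploit this. The question is how much that player can gain.

\section{General Benchmarks}\label{sec:gen}

Our main theorem bounds the gain for every benchmark. Let
$H_R=\sum_{r=1}^R1/r$.

\begin{theorem}\label{thm:main}
Let $R=\min\{\lceil T/4\rceil,\lceil\frac12\ln(28n)\rceil\}$ and
$\kappa=8(1+\sqrt{H_R})$. For every convex $f:[-T,T]^n\to\R$,
\[
 S^T\big(f(\cdot/\kappa)\big)\le V^T(f)\le S^T(f).
\]
In particular, $S^T(\X)/\kappa\le V^T(\X)\le S^T(\X)$ for every compact $\X$.
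\end{theorem}

The adversary must steer the gradient sum towards a draw of $Z$ without
disclosing that draw. It does so by sampling many candidates and letting fair
coins eliminate all but one. We state the construction for any convex $\G$
with $\G=-\G$, since we will reuse it for matrices.

Let $Z$ be any random variable with finite range. A \emph{rule for stage $r$}
assigns a gradient $\gamma_r(U;U')\in\G$ to each pair of multisets $U,U'$ of
$2^{r-1}$ values of $Z$, and satisfies $\gamma_r(U';U)=-\gamma_r(U;U')$. Its
\emph{response} $m_r(z)$ is the expectation of $\gamma_r(U;U')$ when one entry
of $U$ is $z$ and the other $2^r-1$ entries are independent copies of $Z$.

\begin{lemma}\label{lem:tour}
If $2R\le T$, then for any rules for stages $1,\dots,R$ and any convex $f$,
\[
 V^T(f)\ge\E f\Big(\sum_{r=1}^Rb_r\,m_r(Z)\Big),
 \qquad b_r=\sqrt{\frac{T}{4rH_R}}.
\]
\end{lemma}

\begin{proof}
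Let $\tau_r=\lceil T/(2rH_R)\rceil$ and $a_r=\E|B_{\tau_r}|$. Then
$\sum_r\tau_r\le T/2+R\le T$ and $a_r\ge b_r$. Place $2^R$ independent copies
of $Z$ at the leaves of a knockout bracket, and play the stages in the order
$r=R,\dots,1$. Stage $r$ has $2^{r-1}$ simultaneous matches and lasts $\tau_r$
rounds.

In each round, every match tosses a fresh fair coin to name one of its two
candidates ``up'' and the other ``down''. The adversary plays
$g_t=(b_r/a_r)\gamma_r(U;U')$, where $U$ lists the values of the up
candidates and $U'$ those of the down candidates. At the end of the stage, the
candidate who was up more often advances, with ties broken by a fair coin.
Any rounds left after the final have $g_t=0$.

Reversing all coins of a round negates $g_t$, so the gradients are martingale
differences. Let $Z^*$ be the value of the champion. The course of the
tournament depends only on the coins. Conditionally on all coins, the
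candidates' values are therefore still independent copies of $Z$. In
particular, $Z^*$ is distributed as $Z$ and is independent of the coins. For a
round $t$ in stage $r$,
\[
 \E[g_t\mid\text{coins},Z^*]=\pm(b_r/a_r)\,m_r(Z^*),
\]
with the plus sign exactly when the champion is up. Over the stage, these
signs add up to the champion's winning margin. In every match the margin is
distributed as $|B_{\tau_r}|$ and is independent of who wins, so the
champion's margin has mean $a_r$. Hence
$\E[G\mid Z^*]=\sum_rb_rm_r(Z^*)$. Now apply \eqr{mart} and Jensen's
inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Theorem~\ref{thm:coord}. For the lower bound,
fix a coupling $Z$. If $T=1$, then $Z/\kappa$ is itself a legal mean-zero
gradient. Assume $T\ge2$, so that $2R\le T$. Put $\theta_r=2\sqrt{rT}$, let
$\clip_r$ denote coordinate-wise projection onto $[-\theta_r,\theta_r]$, and
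let $Y=Z-\clip_R(Z)$. We prove
\begin{equation}\label{eq:two}
 V^T(f)\ge\E f\Big(\frac{\clip_R(Z)}{8\sqrt{H_R}}\Big)
 \qquad\text{and}\qquad V^T(f)\ge\E f(Y/8).
\end{equation}
This suffices, because $Z/\kappa$ is the convex combination of the two
arguments with weights proportional to $\sqrt{H_R}$ and $1$.

\emph{The clipped part.} Stage $r$ will produce the layer of $Z$ between
heights $\theta_{r-1}$ and $\theta_r$. High layers are rarely nonzero, so many
candidates can use them at once with little interference. Define the odd
function
\[
 \sigma_r(s)=\frac{\clip_r(s)-\clip_{r-1}(s)}{2\sqrt{T/r}}.
\]
Since $\sqrt r-\sqrt{r-1}\le1/\sqrt r$, we have $|\sigma_r|\le1$. Also,
\[
 p_r:=\Pr\big(\sigma_r(B_T)\ne0\big)\le\min\{1,2e^{-2(r-1)}\}\le\frac1{2^r-1}.
\]
By Jensen's inequality,
$\pi_r:=\E\big[1/(1+\mathrm{Bin}(2^r-1,p_r))\big]\ge\frac12$. Let $N_i$ count
the entries $z$ of $U$ and $U'$ with $\sigma_r(z_i)\ne0$, and use the rule
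\[
 \gamma_r(U;U')_i=\frac{\sum_{z\in U}\sigma_r(z_i)-\sum_{z\in U'}\sigma_r(z_i)}
 {2\pi_r\max\{1,N_i\}}\in[-1,1].
\]
To compute coordinate $i$ of the response, condition on the absolute values of
the $i$th coordinates of the $2^r-1$ random entries. This fixes $N_i$ and
leaves their signs uniform, so their terms have mean zero. What remains is
$m_r(z)_i=\sigma_r(z_i)/2$. Thus
$\sum_rb_rm_r(Z)=\clip_R(Z)/(8\sqrt{H_R})$, and Lemma~\ref{lem:tour} gives the
first half of \eqr{two}.

\emph{The remainder.} If $R\ge T/4$ then $Y=0$, and the adversary can play
zero. Otherwise $e^{2R}\ge28n$. Since $\E Y=0$, we may subtract a supporting
affine function at the origin and assume $f\ge0=f(0)$. Then $f$ is
nondecreasing along rays from the origin. For $y\ne0$, playing independent
uniform signs times $y/\norm y_\infty$ shows that
\begin{equation}\label{eq:line}
 V^T(f)\ge f(y)\Pr(B_T\ge\norm y_\infty).
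\end{equation}
The Paley--Zygmund inequality and $\E B_\tau^4\le3\tau^2$ give
$\Pr(B_\tau\ge\sqrt\tau/2)\ge3/32>1/11$. Splitting the $T$ steps into $j$
blocks, each of length at least $T/(2j)$, we obtain
\begin{equation}\label{eq:tail}
 \Pr\big(B_T\ge\sqrt{jT/8}\big)\ge11^{-j},\qquad j=1,\dots,T.
\end{equation}
Consider the event $\sqrt{8(j-1)T}<\norm Y_\infty\le\sqrt{8jT}$. On this
event, Eqs.~\eqref{eq:line} and~\eqref{eq:tail} give $f(Y/8)\le11^jV^T(f)$. By
Hoeffding's bound and a union bound, its probability is at most
$2ne^{-2R}e^{-4(j-1)}$. These events, for $j\le T$, cover $\{Y\ne0\}$.
Therefore
\[
 \E f(Y/8)\le V^T(f)\cdot2ne^{-2R}\cdot\frac{11}{1-11e^{-4}}\le V^T(f).
 \qedhere
\]
\end{proof}

For comparator-dependent regret bounds, the theorem takes the following form.

\begin{corollary}\label{cor:psi}
Let $\Psi:\R^n\to\R\cup\{\infty\}$ be arbitrary. Suppose some algorithm
guarantees $\sum_{t=1}^Tg_t\cdot(x_t-u)\le\Psi(u)$ for all $u$ and all
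gradients in $[-1,1]^n$. Then a per-coordinate algorithm guarantees
$\sum_{t=1}^Tg_t\cdot(x_t-u)\le\kappa\Psi(u)$ for all $u$ and all such
gradients.
\end{corollary}

\begin{proof}
We may assume $\Psi$ is finite somewhere. By hypothesis,
$f(G)=\sup_u(-G\cdot u-\Psi(u))$ is finite on $[-T,T]^n$ and $V^T(f)\le0$. By
Theorems~\ref{thm:coord} and~\ref{thm:main}, some per-coordinate algorithm has
loss at most $-f(G/\kappa)\le G\cdot u/\kappa+\Psi(u)$. Multiply its plays by
$\kappa$.
\end{proof}

\paragraph{A recipe for near-minimax algorithms in $n$ dimensions}
Find a separable majorant of $f$ that solves \eqr{dual}, and run \eqr{oned} in
each coordinate.

If the player must stay in $\conv\X$, add the reduction of
\citet{cutkosky18}. Let $y_t$ be the unconstrained play, and let $d(y)$ be the
$L_1$ distance from $y$ to $\conv\X$. Play a point $x_t\in\conv\X$ nearest to
$y_t$, choose $s_t\in\partial d(y_t)\subseteq[-1,1]^n$, and give the
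unconstrained algorithm the gradient $(g_t+s_t)/2$. For $u\in\X$,
\begin{equation}\label{eq:proper}
 g_t\cdot(x_t-u)\le g_t\cdot(y_t-u)+d(y_t)\le(g_t+s_t)\cdot(y_t-u).
\end{equation}
So the constraint costs at most a factor of two.

\section{Deriving Near-Minimax Algorithms}\label{sec:algs}

We first carry out the recipe for combinatorial sets, then show that the
resulting guarantee cannot be improved with an optimization oracle, and
finally turn to matrices.

\subsection{One algorithm for every combinatorial decision set}\label{sec:comb}

Let $\X\subseteq\{0,1\}^n$ be nonempty. An \emph{oracle} for $\X$ takes
$\theta\in\R^n$ and returns a minimizer of $\theta\cdot u$ over $u\in\X$. With
$F_T^{-1}$ the quantile function of $B_T$, define for $p\in[0,1]$
\[
 I_T(p)=\int_{1-p}^1F_T^{-1}(s)\,ds
 =\min_{|\lambda|\le T}\big\{\lambda p+\E(B_T-\lambda)_+\big\}.
\]
This function is concave and satisfies $I_T(p)=I_T(1-p)$. For $0<p\le\frac12$,
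\[
 I_T(p)=\Theta\Big(p\min\big\{T,\sqrt{T\ln(1/p)}\big\}\Big).
\]
Here the upper bound $I_T(p)\le p\sqrt{2T\ln(1/p)}$ follows from Jensen's
inequality and $\E e^{\eta B_T}\le e^{\eta^2T/2}$. The lower bound follows
from \eqr{tail} for $p\le1/11$, and from
$I_T(p)\ge2pI_T(\frac12)=p\E|B_T|$ otherwise.

\begin{theorem}\label{thm:comb}
For every nonempty $\X\subseteq\{0,1\}^n$ and every $T$,
\begin{equation}\label{eq:comb}
 S^T(\X)=\max_{p\in\conv\X}\sum_iI_T(p_i)
 =\min_{\lambda\in[-T,T]^n}\Big\{\max_{u\in\X}\lambda\cdot u
   +\sum_i\E(B_T-\lambda_i)_+\Big\}.
\end{equation}
Let $\lambda$ attain the minimum, and let $\Pi$ be the projection onto
$[0,1]$. The algorithm
\begin{equation}\label{eq:combalg}
 x_{t+1,i}=\E\,\Pi\Big(\frac{1-\lambda_i-g_{1:t,i}-B_{T-t-1}}2\Big)
\end{equation}
has regret at most $S^T(\X)\le\kappa V^T(\X)$. Its constrained version plays
in $\conv\X$ and has regret at most $2S^T(\X)$. Given an oracle, the number
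$S^T(\X)$ and the plays of both algorithms can be computed in time polynomial
in $n$, $T$ and the bit length of the gradients.
\end{theorem}

\begin{proof}
The second equality in \eqr{comb} is the minimax theorem. For $u\in\X$ and any
$\lambda$,
\[
 -G\cdot u=\lambda\cdot u+\sum_iu_i(-G_i-\lambda_i)
 \le\max_{v\in\X}\lambda\cdot v+\sum_i(-G_i-\lambda_i)_+.
\]
This is a separable majorant of $f_\X$, and for it \eqr{oned} becomes
\eqr{combalg}. So the minimum in \eqr{comb} bounds both $S^T(\X)$ and the
regret of the algorithm.

Conversely, let $u\in\X$ be random with mean $p$. Set $Z_i=-F_T^{-1}(s_i)$,
where $s_i$ is uniform on $(1-p_i,1)$ if $u_i=1$ and uniform on $(0,1-p_i)$
otherwise. Then $Z$ is a coupling and
$\E f_\X(Z)\ge\E[-Z\cdot u]=\sum_iI_T(p_i)$. This proves \eqr{comb}. The
remaining regret bounds follow from Theorem~\ref{thm:main} and \eqr{proper}.

For the running time we use the polynomial-time equivalence of optimization
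and separation over rational polyhedra \citep{gls88}. The function
$\lambda_i\mapsto\E(B_T-\lambda_i)_+$ is a maximum of $T+2$ explicit affine
functions. Hence $\lambda$ solves a linear program whose constraints the
oracle separates. The $L_1$ projection is a linear program over $\conv\X$.
The subgradient $s_t$ is found by maximizing $s\cdot y_t-h$ subject to
$s\in[-1,1]^n$ and $h\ge s\cdot u$ for all $u\in\X$. Choosing an optimal
vertex keeps the bit length of $s_t$ polynomial in $n$.
\end{proof}

Thus the unconstrained algorithm needs to know only $n$ numbers about $\X$,
one offset $\lambda_i$ for each coordinate. A player who must choose from $\X$
itself can decompose the constrained play into vertices and sample one, again
in polynomial time. If every $u\in\X$ has $m$ ones, concavity gives
$S^T(\X)\le m\sqrt{2T\ln(n/m)}$, which recovers the worst-case rate of
Component Hedge.

\subsection{No oracle-efficient player can do better}\label{sec:oracle}

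One might suspect that the factor $\kappa$ reflects a weakness of
per-coordinate algorithms. The next theorem shows that every algorithm that
relies on the oracle pays it, even with unlimited computation between calls.

\begin{theorem}\label{thm:oracle}
There is a constant $c>0$ such that the following holds for all large $n$ and
all $T$ with $\log_2n\le T\le2^{n^c}$. Consider a randomized algorithm that
plays in $[0,1]^n$ and accesses $\X$ only through at most $2^{n^c}$ oracle
calls. Then there are a set $\X\subseteq\{0,1\}^n$ with $|\X|\ge2$, an oracle
for it, and a fixed gradient sequence on which the expected regret is at least
$c\sqrt{\log\log n}\;V^T(\X)$.
\end{theorem}

Applying this to \eqr{combalg} with $T=n$ gives sets with
$S^T(\X)\ge c\sqrt{\log\log n}\,V^T(\X)$. The dependence on $n$ in
Theorem~\ref{thm:main} and Corollary~\ref{cor:psi} is therefore optimal.

The proof runs $K\approx\log\log n$ expert problems of very different sizes
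side by side. The set $\X$ is a sparse random sample of joint solutions. A
player who knows the sample pays $\sqrt K$ times the regret of one problem. A
player with only the oracle discovers the relevant points too late, and pays
$K$ times that regret.

\begin{proof}
Let $K$ be the largest integer with $2^{13\cdot4^K}\le n$, and set
\[
 D=4^K,\qquad m=2^{12D},\qquad Q=2^{2^D},\qquad\delta=2^{-4D},\qquad
 M_j=Q^{3(D-j+1)}\quad(1\le j\le D).
\]
Then $K=\Theta(\log\log n)$ and $Q\ge2^{n^{1/52}}$. We allow $Q$ calls and
take $D\le T\le Q$. By playing zero in at most half of the rounds, we may
assume $D$ divides $T$.

\emph{The instance.} For $k=1,\dots,K$ let $\ell_k=4^k$, and form a block of
$m2^{\ell_k-k}$ coordinates. This uses at most $m2^D\le n$ coordinates. We set
the others to zero and from now on write $n$ for the number used. Each
coordinate $i$ of block $k$ receives an independent uniform label
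$\sigma(i)\in\{-1,1\}^{\ell_k}$.

For block $k$, divide the rounds into $\ell_k$ equal \emph{periods}. In round
$t$ of period $s$ let $g_{t,i}=-\epsilon_{t,k}\sigma_s(i)$, where the
$\epsilon_{t,k}$ are independent uniform signs. Let $y_{k,s}$ be the sign of
the sum of the $\epsilon_{t,k}$ over that period, taking $+1$ if the sum is
zero. Let $u^*$ indicate, in each block $k$, the coordinates with label
$(y_{k,1},\dots,y_{k,\ell_k})$. Then
\begin{equation}\label{eq:best}
 \E[-G\cdot u^*]=\sum_km2^{-k}\ell_k\E|B_{T/\ell_k}|\ge mK\sqrt{T/2}.
\end{equation}

Also divide the rounds into $D$ equal \emph{epochs}. Epoch $j$ lies within a
single period $s_k=s_k(j)$ of block $k$. For $b\in\{-1,1\}^K$, let $C_k(j,b)$
be the set of coordinates of block $k$ whose label begins with
$(y_{k,1},\dots,y_{k,s_k-1},b_k)$. Let $P_{j,b}$ be the product distribution
on $\{0,1\}^n$ under which coordinates in $C_k(j,b)$ have mean
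$\pi_k=2^{s_k-\ell_k}$ and all other coordinates are zero. \emph{Cluster}
$(j,b)$ consists of $M_j$ independent draws from $P_{j,b}$.

The set $\X$ is the union of the $8^K$ clusters. In the last epoch every
$\pi_k=1$, so $u^*\in\X$. We list the draws in order of epoch, and the oracle
returns the first minimizer in the list.

\emph{A good event.} For a cluster with points $u^1,\dots,u^M$, put
$F(a)=\norm{\sum_\omega a_\omega u^\omega}_1$ for $a\in\R^M$. Let $\bar F(a)$
be its expectation given the labels and signs. Let $\mathcal E$ be the event
that every cluster $(j,b)$ has the following properties, where $C$ is a
suitable absolute constant.
\begin{enumerate}
\item[(i)] $0<|C_k(j,b)|<2m2^{-k}/\pi_k$ for all $k$.
\item[(ii)] $F(a)\le\bar F(a)+\Delta\norm a_1$ for all $a$, where
 $\Delta=2\cdot8^K\delta^{-1}\sqrt{2n\ln(2M_1)}$.
\item[(iii)] Every open halfspace that misses the cluster has
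 $P_{j,b}$-probability at most $Cn\ln(M_1)/M_j$.
\end{enumerate}
For large $K$, each property holds for all clusters with probability at least
$1-\delta$. For (i), apply Chebyshev's inequality to a binomial variable with
mean $m2^{-k}/\pi_k\ge m2^{-K}$. For (ii), given the labels and signs, the
vectors $\xi_i=(u_i^\omega)_\omega\in\{0,1\}^M$ are independent and
$F(a)=\sum_i|a\cdot\xi_i|$. Symmetrization and contraction \citep{ledoux91}
give, with fresh signs $\epsilon'_i$,
\[
 \E\sup_{\norm a_1\le1}\big(F(a)-\bar F(a)\big)
 \le2\E\Big\|\sum_i\epsilon'_i\xi_i\Big\|_\infty\le2\sqrt{2n\ln(2M)},
\]
and we apply Markov's inequality. For (iii), use the $\epsilon$-net theorem
\citep{blumer89}: with probability $1-\delta'$, every open halfspace of $\R^n$
that misses $M\ge2$ independent draws has probability
$\BO((n\ln M+\ln(1/\delta'))/M)$.

Thus $\Pr(\mathcal E)\ge1-3\delta$. Property (i) in the last epoch gives
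$|\X|\ge2$. Since $\ln M_1=\BO(D2^D)$, we also have
\begin{equation}\label{eq:Delta}
 \Delta^2\ln M_1=\BO(D^52^{11D}m)\le m^2.
\end{equation}

\emph{On $\mathcal E$, the minimax value is $\BO(m\sqrt{KT})$.} Fix a cluster.
We construct a regularizer on the simplex of weights $\mu$ on its points.
Define the nondecreasing function $\psi$ on $[0,1]$ by $\psi(v)=v\log_2(4/v)$
for $v\ge2^{-2D}$ and $\psi(v)=\psi(2^{-2D})$ otherwise. Put
$\norm a_\mu^2=\sum_\omega a_\omega^2/\psi(\mu_\omega)$.

Let $\sum_\omega a_\omega=0$. For each $k$, write $a=a'_k+a''_k$, where $a'_k$
retains the entries with $\mu_\omega\ge2^{-2\ell_k}$. For $i\in C_k(j,b)$ we
have $a\cdot\xi_i=\sum_\omega a_\omega(u_i^\omega-\pi_k)$. The expected
absolute value of this sum is at most
$2\pi_k\norm{a'_k}_1+\sqrt{\pi_k}\norm{a''_k}_2$. By (i) and
$\pi_k\ge2^{-\ell_k}$,
\[
 \bar F(a)\le2m\sum_k2^{-k}\big(2\norm{a'_k}_1+2^{\ell_k/2}\norm{a''_k}_2\big).
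\]
Monotonicity of $\psi$ gives
$2^{\ell_k}\norm{a''_k}_2^2\le2^{-\ell_k}(2\ell_k+2)\norm a_\mu^2
\le\norm a_\mu^2$. If entry $\omega$ is retained in $a'_k$, then
$\log_2(4/\mu_\omega)\le4^{k+1}$. Summing a geometric series and applying
Cauchy--Schwarz,
\[
 \sum_k2^{-k}\norm{a'_k}_1
 \le4\sum_{\omega:\,\mu_\omega\ge2^{-2D}}
   \frac{|a_\omega|}{\sqrt{\log_2(4/\mu_\omega)}}\le4\norm a_\mu.
\]
So $\bar F(a)\le18m\norm a_\mu$. For $\mu$ in the interior of the simplex,
(ii) now yields
\[
 F(a)^2\le648m^2\sum_\omega\frac{a_\omega^2}{\psi(\mu_\omega)}
 +2\Delta^2\sum_\omega\frac{a_\omega^2}{\mu_\omega}.
\]
The right side is the Hessian form of
\[
 \Phi(\mu)=648m^2\sum_\omega\chi(\mu_\omega)
 +2\Delta^2\sum_\omega\mu_\omega\ln\mu_\omega,
 \qquad\text{where }\chi''=1/\psi,\quad\chi(0)=\chi'(0)=0.
\]
Hence $\Phi$ is $1$-strongly convex on the simplex for the seminorm $F$, and
the losses $\mu\mapsto g_t\cdot\sum_\omega\mu_\omega u^\omega$ are
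$1$-Lipschitz for $F$. We have
$0\le\sum_\omega\chi(\mu_\omega)\le\chi'(1)\le1+\ln(D+1)$. Together with
\eqr{Delta}, this shows that the range of $\Phi$ is $\BO(m^2K)$.

Under these conditions, follow-the-regularized-leader has regret
$\BO(\sqrt{T\cdot\text{range}})$ \citep{shalev12}, which is $\BO(m\sqrt{KT})$
against the cluster. By (i), (ii) and \eqr{Delta}, every point of $\X$ has
$L_1$ norm at most $2m+\Delta\le3m$. Combining the $8^K$ cluster algorithms
with Hedge therefore adds $\BO(m\sqrt{KT})$. This proves
$V^T(\X)=\BO(m\sqrt{KT})$ on $\mathcal E$, at every horizon.

\emph{The oracle hides later clusters.} Consider a \emph{truncated run} of the
algorithm, with the same random seed, in which calls made during epoch $j$ are
answered using only the clusters of epochs at most $j$. Those clusters depend
on the signs $\epsilon_{t,k}$ only through earlier epochs. In each round the
current signs are thus independent of the play and the labels, and the
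truncated run has expected loss zero.

The true and truncated runs agree unless, for some call $\theta$ of the
truncated run in some epoch $j$, a point from a later epoch is strictly better
than all points from epochs at most $j$. Fix $j$. Condition on the seed, all
signs, the first $s_k(j)$ label bits in each block $k$, and the clusters of
epochs at most $j$. This determines the calls of epoch $j$.

The remaining label bits are still independent and uniform. Averaging over
them, a single point of a later cluster $(j',b')$ has law $P_{j,b}$, where
$b_k=b'_k$ if $s_k(j')=s_k(j)$ and $b_k=y_{k,s_k(j)}$ otherwise. Indeed, each
coordinate of $C_k(j,b)$ independently equals one with probability
$2^{s_k(j)-s_k(j')}\,2^{s_k(j')-\ell_k}=2^{s_k(j)-\ell_k}$.

If (iii) holds in epoch $j$, this point beats all of cluster $(j,b)$ in
direction $\theta$ with probability at most $Cn\ln(M_1)/M_j$. There are at
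most $2^{K+1}M_j/Q^3$ later points, and at most $Q$ calls in total. So
\[
 \Pr(\mathcal E\text{ holds and the runs differ})
 \le\frac{2^{K+1}Cn\ln M_1}{Q^2}=o\Big(\frac1{nT}\Big).
\]

\emph{Conclusion.} Let $\Xi$ be the loss of the truncated run minus
$G\cdot u^*$. By \eqr{best}, $\E\Xi\ge mK\sqrt{T/2}$. The loss is a martingale
with increments at most $n$, and
$(\E(G\cdot u^*)^2)^{1/2}\le n\sqrt{DT}$ by the triangle inequality over
blocks and periods. So $(\E\Xi^2)^{1/2}\le2n\sqrt{DT}$, and Cauchy--Schwarz
gives
\[
 \E|\Xi|\mathbf 1_{\mathcal E^c}\le2n\sqrt{3\delta DT}=o(m\sqrt T).
\]
The true regret is at least $\Xi$ when the runs agree, and at least $\Xi-2nT$
always. For large $K$ it follows that
$\E[\text{Regret}\cdot\mathbf 1_{\mathcal E}]\ge mK\sqrt T/2$. Some instance
in $\mathcal E$ therefore has expected regret at least $mK\sqrt T/2$, while
its minimax value is $\BO(m\sqrt{KT})$.
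\end{proof}

\subsection{Regret against spectral-norm adversaries}\label{sec:matrix}

Now let plays and gradients be real symmetric $n\times n$ matrices, with loss
$\ip gx=\tr(g^\top x)$ and $\G=\{g:\norm g_{\rm op}\le1\}$. This is the linear
game behind online PCA and online learning of quantum states. Rectangular
problems reduce to it by symmetric dilation.

A set of matrices need not have a preferred basis, so we replace coordinates
by a preconditioner. Let $K\ge1$ be the least integer with $8^{2^K}>2n$, so
that $K=\BO(\log\log n)$. Write $\norm\cdot_q$ for the Schatten $q$-norm. For
$W\succ0$ with $\tr W=1$, and a compact set $\X$, define
\begin{equation}\label{eq:beta}
 N_W(G)=\max_{q\in\{2,4,\dots,2^K\}}\frac{\norm{GW^{1/q}}_q}{\sqrt q},
 \qquad
 \beta(\X)=\inf_W\ \max_{N_W(G)\le1}\ \max_{u,v\in\X}\ip G{u-v}.
\end{equation}
Here $q$ runs over powers of two and $G$ over symmetric matrices. Thus
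$\beta(\X)$ is the diameter of $\X$ in the norm dual to $N_W$, for the best
choice of $W$.

\begin{theorem}\label{thm:matrix}
There is a constant $c>0$ such that, for every nonempty compact set $\X$ of
symmetric $n\times n$ matrices and every $T\ge2^{K+1}$,
\[
 c\,\beta(\X)\sqrt{T/K}\le V^T(\X)\le3\beta(\X)\sqrt T.
\]
\end{theorem}

\begin{proof}[Proof of the upper bound]
Fix $W$, and let $\beta_W$ be the corresponding diameter. For any $u_0\in\X$
we have $f_\X(G)\le-\ip G{u_0}+\beta_WN_W(G)$. It therefore suffices to prove
$V^T(N_W)\le3\sqrt T$.

Fix $q$ and let $1/p+1/q=1$. Every gradient has $\norm{g_tW^{1/q}}_q\le1$. The
function $\frac12\norm\cdot_p^2$ is $(p-1)$-strongly convex for
$\norm\cdot_p$, so follow-the-regularized-leader on the Schatten $p$-ball has
regret at most $\sqrt{(q-1)T}$ \citep{kakade12}. Before seeing $g_t$, it
produces a matrix $w_t$ with $\norm{w_t}_p\le1$, such that the numbers
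$h_t=\ip{w_t}{g_tW^{1/q}}\in[-1,1]$ satisfy
$h_{1:T}\ge\norm{GW^{1/q}}_q-\sqrt{qT}$.

Feed the $h_t$ to the exponential bettor of \citet{mcmahan13}, which is
\eqr{oned} with $\phi(z)=e^{z/\sqrt T}$ and has regret at most $\sqrt e$.
Since $h_t$ is a linear function of $g_t$ known in advance, each bet defines a
matrix play. With $s_q(G)=\norm{GW^{1/q}}_q/\sqrt{qT}$, this shows
$V^T(e^{\sqrt q(s_q-1)})\le\sqrt e$. Finally,
\[
 \frac{N_W}{\sqrt T}=\max_qs_q\le2+\sum_qe^{-\sqrt q}\,e^{\sqrt q(s_q-1)}
 \qquad\text{and}\qquad\sum_qe^{-\sqrt q}<\tfrac12.
\]
Adding the $K$ weighted strategies gives
$V^T(N_W)\le(2+\sqrt e/2)\sqrt T\le3\sqrt T$.
\end{proof}

This strategy is explicit once $W$ and $\beta_W$ are given. We do not claim
that the best $W$ can be found efficiently. The lower bound uses the
tournament again and is proved in Appendix~\ref{ap:matrix}.

\appendix
\section{A Tournament for Matrices}\label{ap:matrix}

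We prove the lower bound in Theorem~\ref{thm:matrix}. Throughout,
$R=2^K-1$, so $2R\le T$ and $H_R\le K$. The first lemma shows that the
tournament can produce any family of layers with small second moments. The
second cuts a matrix into such layers. We write $|v|$ for the Euclidean norm
of a real or complex vector.

\begin{lemma}\label{lem:realize}
Let $Z=(Z_1,\dots,Z_R)\in\G^R$ have finite range and the same law as $-Z$, and
suppose $\E Z_r^2\preceq2^{-r}I$ for every $r$. Then each stage $r$ has a rule
with response $m_r(z)=z_r/8$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the compact convex set of odd maps $y$ from the range of
$Z$ to symmetric matrices such that $\norm{y(z)}_{\rm op}\le1/4$ for all $z$
and $\E y(Z)^2\preceq2^{-r}I/16$. Put $\varphi(s)=s/(1+s^2)$. Each
$y\in\mathcal C$ defines a rule
\[
 \gamma_r(U;U')=\varphi\Big(\sum_{z\in U}y(z)-\sum_{z\in U'}y(z)\Big)\in\G.
\]
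Its response is $\E\varphi(y(z)+Y)$, where $Y$ is a sum of $2^r-1$ independent
copies of $y(Z)$. The law of $Y$ is symmetric and $\E Y^2\preceq I/16$. We
claim that the odd map $e_y(z)=\E\varphi(y(z)+Y)-y(z)$ lies in
$\frac12\mathcal C$.

For real symmetric $A$, let $\rho(A)=(I-\mathrm iA)^{-1}$. Then
$\norm{\rho(A)}_{\rm op}\le1$, the entrywise imaginary part of $\rho(A)$ is
$\varphi(A)$, and $(\rho(A)-I)(\rho(A)-I)^*\preceq A^2$. Abbreviate $y=y(z)$.
The resolvent identity $\rho(y+Y)-\rho(Y)=\mathrm i\rho(y+Y)y\rho(Y)$ and
$\E\varphi(Y)=0$ give
\[
 e_y(z)=\operatorname{Re}\Big(\E\big[(\rho(y+Y)-I)\,y\,\rho(Y)\big]
 +y\,(\E\rho(Y)-I)\Big).
\]
We have $\E(y+Y)^2\preceq I/8$, and $\E\rho(Y)-I=-\E[Y^2(I+Y^2)^{-1}]$ has
norm at most $1/16$. For a real unit vector $v$, Cauchy--Schwarz therefore
gives
\[
 |e_y(z)v|\le8^{-1/2}\big(\E|y(z)\rho(Y)v|^2\big)^{1/2}+|y(z)v'|,
\]
where $v'=(\E\rho(Y)-I)v$ does not depend on $z$ and $|v'|\le1/16$. Note that
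$8^{-1/2}+1/16<1/2$. Taking the maximum over $z$ gives
$\norm{e_y(z)}_{\rm op}\le1/8$. Taking the root mean square over $Z$, which is
independent of $Y$, gives $\E e_y(Z)^2\preceq2^{-r}I/64$. This proves the
claim.

The map $y_0(z)=z_r/8$ also lies in $\frac12\mathcal C$. So $y\mapsto y_0-e_y$
is a continuous map of $\mathcal C$ into itself, and by Brouwer's theorem it
has a fixed point. The response at that point is $y+e_y=y_0$.
\end{proof}

\begin{lemma}\label{lem:layers}
Suppose $\tr W=1$, $W\succeq I/(2n)$ and $N_W(G)\le1$. Then there are
$z_1,\dots,z_R\in\G$ with
\[
 \frac G{64}=\sum_r\frac{z_r}{\sqrt r}
 \qquad\text{and}\qquad\sum_r2^r\tr(Wz_r^2)\le3.
\]
\end{lemma}

\begin{proof}
For $s>0$, let $E_s$ be the span of the eigenvectors of $W$ with eigenvalue
greater than $s$, and let $\Pi_s$ be the orthogonal projection onto $E_s$.
Then $W=\int_0^\infty\Pi_s\,ds$. For a subspace $F$, define its \emph{defect}
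\[
 d(F)=\int_0^\infty\big(\dim E_s-\dim(E_s\cap F)\big)\,ds.
\]
We have $d(F\cap F')\le d(F)+d(F')$. If $z\in\G$ vanishes on $F$, then
$\tr(Wz^2)\le d(F)$. If $d(F)<1/(2n)$ then $F=\R^n$, because $E_s=\R^n$ for
$s<1/(2n)$.

Fix $k\in\{1,\dots,K\}$, and put $q=2^k$ and $\lambda=8\sqrt q$. Consider the
quadratic form $\lambda^2|v|^2-|Gv|^2$. Go up the finite chain of spaces
$E_s$. In each one, choose a maximal subspace on which the form is positive
definite and which contains the previous choice. Let $F_k$ be the last choice.
By Sylvester's law of inertia, the codimension of the subspace chosen in $E_s$
is the number of singular values of $G\Pi_s$ that are at least $\lambda$.
Since $G\Pi_sG\preceq s^{-2/q}GW^{2/q}G$, this is at most the number of
singular values $\sigma$ of $GW^{1/q}$ with $(\sigma/\lambda)^q\ge s$.
Integrating over $s$,
\[
 d(F_k)\le\lambda^{-q}\norm{GW^{1/q}}_q^q\le8^{-2^k}.
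\]
In particular $F_K=\R^n$.

Let $P_k$ be the orthogonal projection onto $F_k$, and set
$A_k=GP_k+P_kG(I-P_k)$ and $A_0=0$. The matrix $A_k$ is symmetric, agrees with
$G$ on $F_k$, and has norm at most $2\lambda=16\cdot2^{k/2}$. Hence the
matrices $D_k=(A_k-A_{k-1})/(32\cdot2^{k/2})$ lie in $\G$, and
$G=32\sum_k2^{k/2}D_k$. For $k\ge2$, $D_k$ vanishes on $F_k\cap F_{k-1}$, so
$\tr(WD_k^2)\le2\cdot8^{-2^{k-1}}$.

For $2^{k-1}\le r<2^k$ put $z_r=c_kD_k$, where $c_k$ is chosen so that
$c_k\sum_{r=2^{k-1}}^{2^k-1}r^{-1/2}=2^{k/2}/2$. Then $c_k\le1$ and
$\sum_rz_r/\sqrt r=G/64$. Finally,
\[
 \sum_r2^r\tr(Wz_r^2)\le2+\sum_{k\ge2}2^{2^k}\cdot2\cdot8^{-2^{k-1}}
 =2+2\sum_{k\ge2}2^{-2^{k-1}}\le3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:matrix}]
We may assume $|\X|\ge2$. The seminorm
$f(G)=\max_{u,v\in\X}\ip G{u-v}=f_\X(G)+f_\X(-G)$ satisfies
$0<V^T(f)\le2V^T(\X)$. Put $\alpha=16\sqrt{K/T}\,V^T(f)$.
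Lemmas~\ref{lem:tour} and~\ref{lem:realize} give
\[
 \E f\Big(\sum_rZ_r/\sqrt r\Big)\le\alpha
\]
for every $Z\in\G^R$ with finite range and $2^r\E Z_r^2\preceq I$ for all $r$.
Symmetry of $Z$ is not needed here, since multiplying $Z$ by an independent
uniform sign changes neither the expectation nor the constraints.

The objective and the constraints are linear in the law of $Z$, and $Z=0$ is
strictly feasible. Lagrange duality therefore provides matrices $W_r\succeq0$
with
\[
 \sum_r\tr W_r+\max_{z\in\G^R}\Big\{f\Big(\sum_rz_r/\sqrt r\Big)
 -\sum_r2^r\tr(W_rz_r^2)\Big\}\le\alpha.
\]
Both terms on the left are nonnegative, so each is at most $\alpha$. Let
$W=\sum_rW_r/(2\alpha)+\eta I$, where $\eta\ge1/(2n)$ is chosen to make
$\tr W=1$. For all $z\in\G^R$,
\[
 f\Big(\sum_rz_r/\sqrt r\Big)\le\alpha\Big(1+2\sum_r2^r\tr(Wz_r^2)\Big).
\]
By Lemma~\ref{lem:layers}, $N_W(G)\le1$ implies $f(G)\le64\cdot7\alpha$. Hence
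$\beta(\X)\le448\alpha\le14336\sqrt{K/T}\;V^T(\X)$.
\end{proof}

\end{document}
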